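# Geodesics of the FIR Manifold: Spectral Factorization and Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural gradient blind deconvolution rests on a right-invariant Riemannian metric on the Lie group of $n$-channel *Finite Impulse Response* (FIR) filters of length $N$. We ask how the geodesics of this metric behave. We prove that its Euler flow, which is the geodesic flow modulo right translations, has zero topological entropy if and only if $n=1$, $N=0$ or $(n,N)=(2,1)$. We also classify the rotation-free geodesics, those orthogonal to constant rotations of the outputs. For $N\le1$ they are given by spectral factorization and have zero entropy, while for $n,N\ge2$ their entropy is positive. It stays positive when the zero-lag term of the metric receives any weight $0<a<2$. At $a=2$ the rotation-free geodesics are given by spectral factorization, with zero entropy, for all $n$ and $N$.

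**Keywords:** FIR manifold, Lie group, Riemannian metric, geodesic, spectral factorization, Toda flow, topological entropy

## 1. Introduction

Blind deconvolution searches a space of filters for one that recovers independent sources. Invariant metrics on that space lead to the natural, or relative, gradient [2, 3]. Zhang, Cichocki and Amari [1] made the nonsingular FIR filters into a Lie group by truncating products, and gave this group a right-invariant metric. The effect of truncation on learning was examined further in [4].

A metric also determines geodesics, which are the canonical way to interpolate between filters and to take a finite step in a given direction. For instantaneous mixtures, each geodesic through the identity is a product of two matrix exponentials, as shown by Andruchow et al. [5] and by Martin and Neff [6]. Jiang, Ning and Georgiou [7] gave explicit geodesics for multivariate spectral densities. Factorizing a matrix exponential is the classical way to solve Toda flows [8, 9], and Kobayashi [10] related it to the geodesics of normal distributions.

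Invariant metrics can also be chaotic. Montgomery, Shapiro and Stolin [11] found a nonintegrable sub-Riemannian example on the $4\times4$ unitriangular group. Butler and Gelfreich [12] found horseshoes for the standard Riemannian metric of that group. To our knowledge, the geodesics of the FIR manifold have not been studied in any case with $n\ge2$ and $N\ge1$.

We determine for every $n$ and $N$ whether these geodesics are chaotic. We first derive the geodesic equation and settle the elementary cases. Next we show that the metric of [1] differs from a solvable one by a factor of two in a single term. We then construct two kinds of horseshoe. The first arises from this factor, and the second from rotation of the outputs. The classification follows by combining these results.

## 2. Problem Formulation

As in [1], let

$$\mathcal M(N)=\Big\{W(z)=\sum_{p=0}^N W_pz^{-p}\ \Big|\ W_p\in\mathbf R^{n\times n},\ \det W_0\ne0\Big\}.\tag{1}$$

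The product is $A*B=[AB]_N$, where $[\cdot]_N$ deletes all lags above $N$, and $W^\dagger$ denotes the inverse. A curve $W(t)$ has velocity $X=\dot W*W^\dagger=\sum_pX_pz^{-p}$. We measure it by

$$\|X\|_a^2=a\,\mathrm{tr}(X_0X_0^T)+\sum_{p=1}^N\mathrm{tr}(X_pX_p^T),\qquad a>0.\tag{2}$$

The metric of [1] is the case $a=1$.

The velocity of a geodesic obeys an autonomous equation. Its flow on the sphere $\|X\|_a=1$ is the *Euler flow*. Our problem is to decide when this flow has positive topological entropy.

We call $K=(X_0-X_0^T)/2$ the *rotation* of the curve. The curve is *rotation-free* if $K=0$, which means that it is orthogonal to the orbits $O(n)*W$.

We use the following standard facts about flows on compact metric spaces.

**Lemma 1** ([13, 14]). *Entropy does not increase on passing to a compact invariant subset or to a factor. It is unchanged on taking the quotient by a compact group of isometries commuting with the flow. It equals the supremum of the entropies of the orbit closures of recurrent points.*

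## 3. Geodesic Equation

### 3.1. Euler Equation

We follow Arnold's method [15]. A variation $\delta W=Y*W$ gives $\delta X=\dot Y+Y*X-X*Y$. Put $P_0=aX_0$ and $P_p=X_p$ for $p\ge1$. For fixed endpoints, the variation of $\frac12\int\|X\|_a^2dt$ is

$$\int\sum_{p=0}^N\mathrm{tr}\Big\{\Big(-\dot P_p+\sum_{q=0}^{N-p}[P_{p+q},X_q^T]\Big)Y_p^T\Big\}dt .$$

This proves the next lemma.

**Lemma 2.** *The curve $W(t)$ is a geodesic if and only if*

$$\dot X_0=[X_0,X_0^T]+\frac1a\sum_{q=1}^N[X_q,X_q^T],\qquad \dot X_p=\sum_{q=0}^{N-p}[X_{p+q},X_q^T]\quad(p\ge1).\tag{3}$$

Equation (3) has four properties that we use throughout.

- It conserves $\|X\|_a$. It also conserves $K$, because $\dot X_0$ is symmetric.
- It is homogeneous and commutes with conjugation by $O(n)$. In particular, positivity of the entropy can be tested on a sphere of any radius.
- Padding with zeros embeds the system for $(n,N)$ in the system for any $n'\ge n$ and $N'\ge N$.
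- For $N=1$, multiplying $X_1$ by $\sqrt{2/a}$ changes the weight $a$ into $2$. All weights are therefore equivalent in this case.

### 3.2. Elementary Cases

For $n=1$ the velocity is constant. For $N=0$ we have $X(t)=e^{2tK}X(0)e^{-2tK}$, as in [5, 6]. Both flows have zero entropy.

Now let $n=2$ and $N\le2$. The traces of the $X_p$ are constant and do not enter the commutators. Write the traceless part of $X_p$ as

$$-\frac12\begin{pmatrix}\mathrm{Re}\,\zeta_p&\mathrm{Im}\,\zeta_p+j_p\\ \mathrm{Im}\,\zeta_p-j_p&-\mathrm{Re}\,\zeta_p\end{pmatrix},\qquad \zeta_p\in\mathbf C,\ j_p\in\mathbf R .$$

Then (3) becomes

$$\begin{aligned}
\dot\zeta_0&=2ij_0\zeta_0+\tfrac{2i}{a}(j_1\zeta_1+j_2\zeta_2),& \dot j_0&=0,\\
\dot\zeta_1&=i(j_0\zeta_1+j_1\zeta_0+j_2\zeta_1+j_1\zeta_2),& \dot j_1&=\mathrm{Im}(\bar\zeta_0\zeta_1+\bar\zeta_1\zeta_2),\\
\dot\zeta_2&=i(j_0\zeta_2+j_2\zeta_0),& \dot j_2&=\mathrm{Im}(\bar\zeta_0\zeta_2).
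\end{aligned}\tag{4}$$

Conjugation by $SO(2)$ multiplies all the $\zeta_p$ by a common phase.

For $N=1$ we set $\zeta_2=j_2=0$. The quantities

$$j_0,\qquad|\zeta_1|^2-j_1^2,\qquad \mathrm{Re}(\bar\zeta_0\zeta_1)-j_0j_1,\qquad a|\zeta_0|^2+|\zeta_1|^2+j_1^2$$

are then conserved. On a common level set, the pair $(j_1,\dot j_1)$ determines the state up to phase, and

$$\dot j_1^2=|\zeta_0|^2|\zeta_1|^2-(\mathrm{Re}\,\bar\zeta_0\zeta_1)^2$$

is a quartic polynomial in $j_1$. The level set modulo phase thus lies in a plane algebraic curve. Every recurrent orbit there is a point or a cycle, so Lemma 1 gives the following result.

**Lemma 3.** *For every $a>0$, the Euler flow has zero entropy if $n=1$, $N=0$ or $(n,N)=(2,1)$.*

## 4. Spectral Factorization

In this section $a=2$ and $K=0$. Write $F^\sim(z)=F^T(z^{-1})$ and put $B=X+X^\sim$. Then

$$\|X\|_2^2=\frac1{4\pi}\int_0^{2\pi}\mathrm{tr}\,B(e^{i\theta})^2\,d\theta .$$

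This is the Fisher information rate of a stationary Gaussian process whose whitening filter moves with velocity $X$.

Comparing coefficients shows that (3) is equivalent to

$$\dot B=[X,X^\sim]=[X,B].\tag{5}$$

The weight $2$ is needed because $B_0=2X_0$, whereas $B_p=X_p$ for $p\ge1$. Equation (5) is a periodic matrix Toda flow, and the factorization method of [8, 9] applies.

Let $V(t)$ solve $\dot V=XV$, $V(0)=I$, without truncation. It is holomorphic and invertible for all $z\ne0$, including $z=\infty$, so it is a minimum phase filter. By (5), $B(t)=VB(0)V^{-1}$. Hence

$$\frac{d}{dt}(V^\sim V)=V^\sim B(t)V=V^\sim VB(0).$$

Since truncation respects products, we obtain

$$V(t)^\sim V(t)=e^{tB(0)},\qquad W(t)=[V(t)]_N*W(0).\tag{6}$$

A minimum phase factor is unique up to a left orthogonal factor independent of $z$. That factor is fixed by $V(0)=I$ and the symmetry of $\dot V_0V_0^{-1}$.

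The appendix shows that (5) has zero entropy. Together with Section 3.1, this gives our first theorem.

**Theorem 1.** *For $a=2$ and all $n,N$, the rotation-free geodesics are given by (6), and their Euler flow has zero entropy. For $N\le1$ the same holds for every $a>0$, after rescaling the lag-one coefficients by $\sqrt{2/a}$.*

## 5. Two-Channel Filters of Length Two

We now take $n=N=2$, $K=0$ and $0<a<2$. We need a criterion of Lerman [16] and Yagasaki [17]; see also [18, Theorem 2.1, Remark 2.2 and Lemma 3.6].

**Lemma 4** ([16–18]). *Let an analytic Hamiltonian system on $\mathbf R^2\times\mathbf R^2$ leave the first canonical plane invariant, and let this plane contain an orbit homoclinic to a saddle. Suppose that the normal variational equation along the orbit is $\ddot\rho=G(t)\rho$, with $G(\pm\infty)=-\omega^2<0$. Suppose also that the solution asymptotic to $e^{i\omega t}$ at $-\infty$ is not asymptotic to a multiple of $e^{i\omega t}$ at $+\infty$. Then the small periodic orbits around the equilibrium have transverse homoclinic orbits in their energy levels. These levels therefore contain compact invariant sets of positive entropy.*

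We test the last hypothesis by monodromy in complex time, an idea taken from [19, 20].

### 5.1. A Homoclinic Orbit

Since $a<2$, we can choose $c>1$ such that

$$0<\omega^2:=2/a-c^2\le24.\tag{7}$$

For $a=1$, any $c\in(1,\sqrt2)$ will do. In (4) put $j_0=0$ and

$$\begin{gathered}
\zeta_0=e^{i\theta}(h-i\dot\rho),\qquad \zeta_1=e^{i\theta}(j\sinh\rho+is),\qquad \zeta_2=e^{i\theta}\cosh\rho,\\
j_1=j\cosh\rho,\qquad j_2=\sinh\rho,\qquad h=\frac{2ac+j^2-s^2}{2a\cosh\rho}.
\end{gathered}$$

Substitution shows that (4) holds exactly when $\dot\theta=h\tanh\rho$ and

$$\begin{gathered}
\dot s=j\Big(\frac h{\cosh\rho}+\cosh2\rho\Big),\qquad \dot j=s\Big(\frac h{\cosh\rho}-1\Big),\\
\ddot\rho=h^2\tanh\rho-\frac{1+j^2}{a}\sinh2\rho .
\end{gathered}\tag{8}$$

The velocity $X$ determines $(s,j,\rho,\dot\rho)$, so (8) is a factor of an invariant subsystem of (3). It is Hamiltonian in the canonical pairs $(s,j)$ and $(\rho,a\dot\rho)$, with Hamiltonian

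$$\|X\|_a^2=\tfrac a2(\dot\rho^2+h^2)+\tfrac12\big(s^2+(1+j^2)\cosh2\rho\big).$$

The plane $\rho=\dot\rho=0$ is invariant, and its origin is a saddle. With $k=2\sqrt{c^2-1}$, the plane contains the homoclinic orbit

$$s=\frac{k\sqrt{a(c+1)}\cosh(kt/2)}{c+\cosh kt},\qquad j=-\frac{k\sqrt{a(c-1)}\sinh(kt/2)}{c+\cosh kt}.$$

Along this orbit,

$$h=c-x,\qquad x=\frac{2(c^2-1)}{c+\cosh kt},\qquad \frac2aj^2=x(2c-2-x).$$

The normal variational equation is $\ddot\rho=G\rho$ with $G=h^2-\frac2a(1+j^2)$. Equivalently,

$$G=2x(x-2c+1)-\omega^2=2h^2-2h+2c-c^2-\frac2a.\tag{9}$$

### 5.2. Monodromy

Write $c=\cosh\beta$ with $\beta>0$. The function $G$ has period $2\pi i/k$. Its only poles in the strip $0\le\mathrm{Im}\,kt\le2\pi$ are $t_\pm=(i\pi\pm\beta)/k$.

The function $h$ satisfies $\ddot h=2h^3-(2c^2+4)h+4c$. At either pole, with $\tau=t-t_\pm$ and a sign $\epsilon$, this gives

$$h=\frac\epsilon\tau+\frac{\epsilon(c^2+2)}3\tau-c\tau^2+\cdots .$$

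Hence $G=2\tau^{-2}-2\epsilon\tau^{-1}+g_0+g_1\tau+\cdots$, where

$$g_0=\frac{c^2+6c+8}{3}-\frac2a,\qquad g_1=-\frac{2\epsilon}3(c^2+6c+2).$$

The local exponents are $-1$ and $2$. A solution of the form $\tau^{-1}(1+r_1\tau+r_2\tau^2+\cdots)$ must have $r_1=\epsilon$ and $r_2=1-g_0/2$. The next order then requires

$$0=-2\epsilon r_2+g_0r_1+g_1=2\epsilon\Big(1-\frac2a\Big).\tag{10}$$

This fails because $a\ne2$. The monodromy at each pole is therefore unipotent and different from the identity. The only solutions it fixes are those vanishing at that pole.

Suppose now that the last hypothesis of Lemma 4 fails. In each half-plane $\pm\mathrm{Re}\,kt>\beta$, the Frobenius method gives a solution

$$f_\pm=e^{i\omega t}\phi_\pm(e^{\mp kt}),$$

with $\phi_\pm$ holomorphic and $\phi_\pm(0)=1$. By assumption, $f_-$ continues along the real axis to a multiple of $f_+$.

Translation by $2\pi i/k$ multiplies both $f_-$ and $f_+$ by $e^{-2\pi\omega/k}$. Consequently $f_-$ returns to itself around a long rectangle of height $2\pi/k$ based on the real axis. So does the independent solution $\overline{f_-(\bar t)}$. The monodromy around the rectangle is thus trivial.

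It follows that the two local monodromies, based on the segment $(t_-,t_+)$, are inverse to each other and fix the same solutions. Hence some nonzero solution $\rho$ on this horizontal segment vanishes at both ends.

On the segment, $kt=i\pi+\sigma$ with $|\sigma|<\beta$, and

$$x=\frac{2(c^2-1)}{c-\cosh\sigma}\ge2(c+1).$$

By (7) and (9), $G>24-\omega^2\ge0$ there. Thus $(|\rho|^2)''=2|\dot\rho|^2+2G|\rho|^2\ge0$. A nonnegative convex function that vanishes at both ends is zero, which is a contradiction.

Lemma 4 therefore applies. Lemma 1 and padding with zeros give the following theorem.

**Theorem 2.** *If $0<a<2$, $n\ge2$ and $N\ge2$, the rotation-free Euler flow has positive entropy.*

## 6. Three-Channel Filters of Length One

For $N=1$, Theorem 1 shows that chaos requires $K\ne0$. We now prove that it occurs for $n=3$. By Section 3.1 we may take $a=1$.

### 6.1. An Oscillator Between Two Walls

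Let $e_{ij}$ be the matrix units, put $J=e_{12}-e_{21}$, and fix a parameter $L$. Set $X_p=e^{\theta J}Y_pe^{-\theta J}$, where $\dot\theta=\frac12e^\rho-1$ and

$$\begin{gathered}
Y_0=\Delta+(\tfrac12e^\rho-1)e_{12}+\tfrac12e^\rho e_{21},\qquad Y_1=ue_{13}+ve_{32},\\
\Delta=\mathrm{diag}\Big(\frac{\dot\rho}2-\frac{\dot\xi}6,\,-\frac{\dot\rho}2-\frac{\dot\xi}6,\,\frac{\dot\xi}3\Big),\qquad u=e^{(\xi-\rho)/2},\qquad v=e^{-(\xi+L+\rho)/2}.
\end{gathered}$$

With $Z=Y_0^T+\dot\theta J=\Delta+(e^\rho-1)e_{12}$, equation (3) reads

$$\dot Y_1=[Y_1,Z],\qquad \dot Y_0=[Y_0,Z]+\mathrm{diag}(u^2,-v^2,v^2-u^2).$$

The first equation and the off-diagonal part of the second hold identically. The diagonal part is

$$\ddot\rho=-e^\rho(e^\rho-1)+u^2+v^2,\qquad \ddot\xi=3(v^2-u^2).\tag{11}$$

As before, (11) is a factor of an invariant subsystem of (3). It conserves

$$E=\|X\|_1^2-\tfrac12=M+\tfrac16\dot\xi^2+u^2+v^2,\qquad M=\tfrac12\dot\rho^2+\tfrac12(e^\rho-1)^2 .$$

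Here $M$ is the energy of a Morse oscillator, which travels between walls near $\xi=0$ and $\xi=-L$. The reflection $\xi\mapsto-L-\xi$ is a symmetry.

For $0<E<1/2$, the oscillator state $y=(\rho,\dot\rho)$ stays in the bounded open disc $D=\{M<E\}$. The free oscillator has an angle variable $\vartheta$ with frequency $\sqrt{1-2M}$. Away from the walls, the angle gained per unit distance in $\xi$ is

$$\Omega(M)=\sqrt{\frac{1-2M}{6(E-M)}}.\tag{12}$$

This function is strictly increasing, because $2E<1$.

### 6.2. Scattering by One Wall

First take $L=\infty$, so that $v=0$. At any energy, $\rho$ is bounded above. Thus $\ddot\xi<0$, and $\ddot\xi$ is bounded away from zero wherever $\xi$ is bounded below. Every orbit therefore has exactly one *turning point*, at which $\dot\xi=0$.

For $0<E<1/2$, we label each orbit by the value $y\in D$ at its turning point. Since $e^\xi$ decays exponentially in both time directions, $M$ has limits $M_\pm(y)<E$ as $t\to\pm\infty$, and these are continuous in $y$. Time reversal gives

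$$M_+(y)=M_-(\bar y),\qquad \bar y=(\rho,-\dot\rho).\tag{13}$$

Let $\Phi_\xi$ be the smooth flow on $D$ that advances $\vartheta$ by $\xi\,\Omega(M)$. Its derivatives grow polynomially in $\xi$ on compact sets. On the incoming half of an orbit, take $\xi$ as the independent variable and put $\eta=\Phi_{-\xi}(y(\xi))$.

The right side of the equation for $d\eta/d\xi$, and its derivative in $\eta$, are $O(e^{\xi/2})$ as $\xi\to-\infty$, uniformly on compact subsets of $D$. The initial value problem at $\xi=-\infty$ is therefore well posed. So the limit of $\eta$ defines a homeomorphism $\eta_-:D\to D$ with $M_-=M\circ\eta_-$.

**Lemma 5.** *There are $0<m<E<1/2$ such that $M_+-m$ takes both signs on the curve $\{M_-=m\}$.*

*Proof.* We first study an oscillator that arrives unexcited with speed $\sigma>0$. Use the time $\sigma t$, and put $q=\xi'$, $w=e^\xi/\sigma^2$ and $\nu=\sigma^{-2}$. Then

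$$\rho''=-\nu e^\rho(e^\rho-1)+we^{-\rho},\qquad q'=-3we^{-\rho},\qquad w'=qw .$$

The equilibrium $(\rho,\rho',q,w)=(0,0,1,0)$ has eigenvalues $\pm i\sqrt\nu$, $0$ and $1$. Its unstable curve depends analytically on $\nu\ge0$. Follow the branch with $w>0$, and let $f(\nu)$ be the value of $\rho'$ when $q=0$.

For $\nu>0$, this crossing exists and is transverse by the argument above. For $\nu=0$, the branch satisfies

$$\rho'+\tfrac13q=\tfrac13,\qquad \tfrac12\rho'^2+\tfrac16q^2+we^{-\rho}=\tfrac16 .$$

These give $q'=-\frac13(1-q)(1+2q)$, so the crossing again exists and is transverse, and $f(0)=1/3$.

Thus $f$ is analytic on $[0,\infty)$ and is not identically zero. Choose $\nu>1/3$ with $f(\nu)\ne0$. At the energy $E=1/(6\nu)<1/2$ we obtain a point $y_0\ne\bar y_0$ with $M_-(y_0)=0$.

Since $\eta_-$ is a homeomorphism, $m_*=M_-(\bar y_0)$ is positive. For the same reason, each set $D_m=\{M_-<m\}$ with $0<m<E$ is a Jordan domain bounded by $\{M_-=m\}$.

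The domain $D_{m_*}$ contains $y_0$ and has $\bar y_0$ on its boundary, so it meets the axis $\dot\rho=0$. Hence $D_m$ meets this axis for some $m<m_*$.

By (13), the mirror image of $D_m$ is $D_m'=\{M_+<m\}$. It is connected, meets $D_m$, and contains $\bar y_0\notin D_m$. It therefore meets $\partial D_m$, so $M_+<m$ somewhere on $\partial D_m$.

If $M_+\le m$ on all of $\partial D_m$, then $D_m$ lies in the closed Jordan domain $\overline{D_m'}$. This contradicts $M_+(y_0)=m_*>m$. ∎

### 6.3. A Horseshoe

Fix $E$ and $m$ as in Lemma 5, and put $\mu=M_+\circ\eta_-^{-1}$. The circle $\{M=m\}$ contains a proper arc on which $\mu>0$ and at whose ends $\mu-m$ has opposite signs. Thicken this arc to a rectangle

$$Q=\{|M-m|\le\delta,\ \vartheta_1\le\vartheta\le\vartheta_2\}.$$

For small $\delta$ we have $0<\mu<E$ on $Q$. We may also assume that $\mu<m-2\delta$ on one of the sides $\vartheta=\vartheta_1,\vartheta_2$, and $\mu>m+2\delta$ on the other.

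Now let $L$ be finite. In the energy level $E$, take the section $\{\xi=-R,\ \dot\xi>0\}$ with coordinate $\eta=\Phi_R(y)$. We choose $R$ large and then $L$ large, and follow the orbit of $\eta\in Q$ through two stages.

*Reflection.* For fixed $R$ and $L\to\infty$, the orbit converges to the one-wall orbit until it returns to $\xi=-R$, uniformly on $Q$. For large $R$, the value of $M$ at this return is therefore uniformly close to $\mu(\eta)$. In particular it is positive. The angle at return thus has a continuous lift on $Q$, bounded independently of $L$.

*Flight.* From $\xi=-R$ to $\xi=-L+R$ we have

$$\frac{dM}{|d\xi|}=O(e^\xi+e^{-\xi-L}),\qquad \frac{d\vartheta}{|d\xi|}=\Omega(M)+O(e^\xi+e^{-\xi-L}),$$

as long as $M$ stays in a fixed compact subinterval of $(0,E)$. The total change of $M$ is $O(e^{-R})$, so for large $R$ it does stay there.

The reflection symmetry carries the end of the flight back to the section. We obtain a continuous return map $P$ on $Q$, whose lift $(M',\vartheta')$ satisfies

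$$|M'-\mu|<\delta,\qquad |\vartheta'-L\,\Omega(M')|\le CLe^{-R}+C_R.\tag{14}$$

Here $C$ is independent of $R$ and $L$, and $C_R$ is independent of $L$.

Fix $R$ so large that also $4Ce^{-R}<\Omega(m+\delta)-\Omega(m-\delta)$. By (14), the values of $\vartheta'$ on $\{M'=m-\delta\}$ and on $\{M'=m+\delta\}$ are separated by a gap whose length tends to infinity with $L$. For large $L$, the gap contains two disjoint translates $I_1,I_2$ of $[\vartheta_1,\vartheta_2]$ by multiples of $2\pi$. The sets

$$Q_i=\{\eta\in Q:\ |M'-m|\le\delta,\ \vartheta'\in I_i\},\qquad i=1,2,$$

are compact and disjoint, and $P$ maps them into $Q$.

We finish with the crossing argument of [21]. Any path in $Q$ joining the two sides has a subpath on which $M'$ runs across $[m-\delta,m+\delta]$. It therefore has a subpath in each $Q_i$ whose image under $P$ again joins the two sides.

By induction and compactness, every sequence in $\{1,2\}^{\mathbf N}$ is the itinerary of some point. So $P$ has a compact invariant set that factors onto the full shift on two symbols. The return times are bounded, so the flow (11) has positive entropy on this energy level. With Lemma 1 and Section 3.1, we have proved the following.

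**Theorem 3.** *If $n\ge3$ and $N\ge1$, the Euler flow has positive entropy for every $a>0$.*

## 7. Classification

Lemma 3 and Theorem 1 supply the cases of zero entropy, and Theorems 2 and 3 supply the others.

**Theorem 4.**

1. *Let $0<a<2$, which includes the metric $a=1$ of [1]. The Euler flow of $\mathcal M(N)$ has zero topological entropy if and only if $n=1$, $N=0$ or $(n,N)=(2,1)$.*
2. *Let $0<a\le2$. The rotation-free Euler flow has zero topological entropy if and only if $n=1$, $N\le1$ or $a=2$.*

## 8. Conclusion

We have determined exactly when the Euler flow of the natural gradient metric on the FIR manifold is chaotic. Two separate mechanisms produce chaos. One is the weight of the zero-lag term, and doubling that weight makes every rotation-free geodesic computable by spectral factorization. The other is rotation of the outputs, which gives positive entropy for $n\ge3$ and $N\ge1$ at every weight.

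The horseshoes lie in special invariant subsystems. We make no claim about the measure of the set of chaotic geodesics, or about the learning algorithm of [1]. The weights $a\ge2$ for the full flow, and $a>2$ for the rotation-free flow, have not been completely classified.

## Appendix: Entropy of the Toda Flow

Analytically Liouville integrable geodesic flows of closed manifolds have zero entropy [22, 23]. Our manifold is not closed, and all degenerate spectral curves must be included, so we argue directly for (5).

By Lemma 1, it suffices to treat the orbit closure of a recurrent point $B=B(0)$, modulo $O(n)$. Choose $t_k\to\infty$ with $B(t_k)\to B$.

For generic $z$, consider the space of matrices $T$ satisfying $B(t)T=TB$ at $z$. These spaces extend to a holomorphic subbundle $\mathcal F_t$ of the trivial bundle over the Riemann sphere. We have

$$B(t)=VBV^{-1}=(V^\sim)^{-1}BV^\sim .$$

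Hence $\mathcal F_t=V\mathcal F_0$ for $z\ne0$, and $\mathcal F_t=(V^\sim)^{-1}\mathcal F_0$ for $z\ne\infty$. The bundle thus varies continuously with $t$, so its rank $r$ and degree $-d$ are constant.

By the Birkhoff–Grothendieck theorem, $\mathcal F_t=\bigoplus_{i=1}^r\mathcal O(-d_i)$ with $\sum d_i=d$. Each $d_i\ge0$, because the ambient bundle is trivial. The FIR solutions $T$ of length $d$ therefore form a space of dimension

$$\sum_i(d-d_i+1)=r(d+1)-d,$$

which is independent of $t$.

On FIR filters of length $d$, the real linear maps $T\mapsto B(t_k)T-TB$ converge to $T\mapsto BT-TB$ and have the same rank as this limit. Their kernels therefore converge. We obtain real FIR filters $T_k$ with

$$B(t_k)T_k=T_kB,\qquad \varepsilon_k:=\sup_{|z|\ge1}\|T_k(z)-I\|\to0 .$$

Let $\widehat V(s)$ be the factor in (6) for the initial value $B(t_k)$, and put $U=\widehat V(s)T_kV(s)^{-1}$. Then $B(s+t_k)U=UB(s)$. By (6),

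$$U^\sim U=(V(s)^\sim)^{-1}\,(T_k^\sim T_k)\,V(s)^\sim .$$

So on the unit circle, the singular values of $U$ lie in $[1-\varepsilon_k,1+\varepsilon_k]$ for every $s$. For large $k$, both $U$ and $U^{-1}$ are holomorphic on $|z|\ge1$. By the maximum principle, the zero-lag coefficient $U_0$ satisfies the same bounds.

Parseval's identity now gives $\|U-U_0\|_{L^2}^2\le4n\varepsilon_k$. If $S$ is the orthogonal polar factor of $U_0$, then

$$\|B(s+t_k)-SB(s)S^T\|_{L^2}=O(\sqrt{\varepsilon_k})$$

uniformly in $s$. Thus the time-$t_k$ maps converge uniformly to the identity on the orbit closure modulo $O(n)$.

Suitable differences of the $t_k$ are arbitrarily large and arbitrarily close to integers. Hence an unbounded sequence of powers of the time-one map also converges uniformly to the identity. A homeomorphism of a compact metric space with this property has zero entropy [24]. This completes the proof of Theorem 1.
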